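# Gradient Coding with Error Amplification Independent of the Number of Workers and Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Abbe showed that a sum of gradients can be recovered in spite of $s$ stragglers, from messages shortened by a factor $m$, exactly when the computation load satisfies $d\ge s+m$. Their optimal codes become numerically unstable as the system grows. We show that the unavoidable part of this instability is governed by $m$ alone. Suppose that $d=s+m$ with $s\ge1$, that the number of workers is a multiple of $d$ or is at least $4d$, and that the gradient dimension is large. Then the smallest possible error amplification lies between $m^{1/4}$ and $O(m^{40})$, however many workers and stragglers there are. The main ingredient is a family of real MDS array codes of dimension $m$ and arbitrary length whose conditioning is polynomial in $m$ and independent of the length. By duality, the optimal conditioning of codes of length $n$ with any fixed number of parities is $\Theta(\sqrt n)$.

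## I. Introduction

In distributed gradient descent, a master adds up partial gradients computed by $n$ workers. Slow workers and long messages both delay this step, and gradient coding [1], [2] addresses both by replicating the data. The messages are real vectors held in finite precision, so a code is useful only if decoding does not magnify their errors too much.

Ye and Abbe [2] settled the problem in exact arithmetic. Split the data into $n$ subsets and give $d$ of them to each worker. A linear scheme can tolerate $s$ stragglers with messages shortened by a factor $m$ if and only if

$$d\ge s+m. \tag{1}$$

They report that their polynomial construction is accurate up to about 20 workers, and a Gaussian variant up to about 30. For larger systems they propose to retreat from (1) and tolerate fewer stragglers [2, Theorem 2]. They also observe that the instability of their scheme is not caused by $m$, since Vandermonde-based schemes already suffer from it when $m=1$.

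This paper asks how much of that loss is necessary. For the best schemes the picture is reversed. With equality in (1), some growth of the error with $m$ is unavoidable. On the other hand, for long gradients there need be no growth at all with $n$, $d$ or $s$. This holds for the cyclic data placement of [2] whenever $d\mid n$ or $n\ge4d$.

The heart of the matter is a question about matrices. Can one find arbitrarily many $R\times mR$ blocks such that any $m$ of them form a well-conditioned square matrix? A packing argument shows that this is impossible for bounded $R$. We prove that it is possible when $R$ may grow.

The construction has three steps.

1. We start from a direct sum of random quaternionic codes. For every set $F$ of $m$ blocks, only a small fraction of the singular values are small. We need a correction that moves them away from zero. The right correction depends on $F$, while each block must be fixed in advance.
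2. We let block $i$ act by a matrix $L_i$ on a small random subspace. Seen from that subspace, the blocks in $F$ act approximately as the sum $\sum_{i\in F}L_i$.
3. We show that any orthogonal-matrix-valued function of $F$, repeated sufficiently many times, can be read off approximately from the inverse of such a sum. This costs a factor $O(m)$ in dimension, whatever the length of the code.

These are existence results. The exponents are not optimized, and the gradient dimension required by the proof is doubly exponential in the code length.

### A. Related literature

Kadhe et al. [3] combined fractional repetition with a code of length $d$, which reduces the case $d\mid n$ to the choice of a real MDS code. Jahani-Nezhad and Maddah-Ali [4] extended (1) to arbitrary placements by polynomial interpolation. Section III builds on both ideas. For $m=1$, stable binary schemes are given in [5], [6], with unequal loads when $d\nmid n$. Munim and Ramamoorthy [7] obtain well-conditioned schemes for $m>1$ by allowing approximate recovery.

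For real MDS codes of length $n$ with $s$ parities, Fahim and Cadambe [8] obtained condition number $O(n^{2s})$. Ramamoorthy and Tang [9] obtained $O(n^{s+5.5})$ and asked for schemes that remain stable for large $s$. Das et al. [10] give computable bounds for convolutional constructions. Scalar Gaussian codes of constant rate are exponentially ill-conditioned in the worst case [11]. To our knowledge, bounds independent of the length were known only for dimension $m=1$ (repetition) and $m=2$ (Hurwitz–Radon matrices, or equi-isoclinic subspaces [12]).

Several ideas in the proof are borrowed. Adding functions of some code instances to other instances is the piggybacking idea of [13]. Lemma 3 is an orthogonal-group version of Potechin's construction of amortized branching programs [14], a form of catalytic computation [15]. The matching argument in Lemma 2 comes from the classical construction of Haar measure by the marriage theorem, which goes back to Maak.

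## II. Problem formulation and main results

There are $n$ workers and $k$ data subsets, with partial gradients $g_1,\dots,g_k\in\mathbb R^l$, where $m\mid l$. A *placement* specifies which workers hold each subset. In the *cyclic placement* of [2], $k=n$ and the holder sets are the $n$ cyclic intervals of $d$ workers. Norms are Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 1.** A *linear scheme* consists of encoding matrices $A_{ij}\in\mathbb R^{(l/m)\times l}$ and, for every set $S$ of $s$ stragglers, decoding matrices $B_i^S\in\mathbb R^{l\times(l/m)}$. Worker $i$ sends $\sum_jA_{ij}g_j$. We require that $A_{ij}=0$ unless worker $i$ holds subset $j$, that $B_i^S=0$ for $i\in S$, and that
$$\sum_iB_i^SA_{ij}=I_l\quad\text{for all }j\text{ and }S.$$
The *error amplification* of the scheme is the smallest $K$ such that, for all $S$ and all $g_1,\dots,g_k$,
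$$\Big\|\sum_iB_i^S\xi_i\Big\|\le K\sum_j\|g_j\|\quad\text{whenever}\quad\|\xi_i\|\le\sum_j\|A_{ij}g_j\|\text{ for all }i.$$

Thus a relative error $u$ in every message changes the decoded sum by at most $uK\sum_j\|g_j\|$. Uncoded summation has $K=1$. Our upper bounds hold for the right-hand side of the inequality

$$K\le\max_{S,j}\sum_i\|B_i^S\|\,\|A_{ij}\|. \tag{2}$$

**Theorem 1.** *Let $m\ge1$, $s\ge0$ and $d=s+m\le n$.*

1. *Suppose that $d\mid n$ or $n\ge4d$. For every sufficiently large multiple $l$ of $m$, the cyclic placement admits a linear scheme with $K\le Cm^{40}$. The threshold for $l$ depends only on $d$ and $m$.*
2. *Take any $k$ and any placement in which every subset has at least $d$ holders. For every sufficiently large multiple $l$ of $m$, there is a linear scheme with $K\le Cd^{40}$.*
3. *Suppose that $k=n$, that $s\ge1$, and that every worker holds at most $d$ subsets. Then every linear scheme, for every $l$, has $K\ge m^{1/4}$.*

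Parts 1 and 2 are proved in Section III, and part 3 in Appendix A.

### A. Well-conditioned codes of arbitrary length

**Definition 2.** An $(n,m,R)$ *code* is a list $G$ of matrices $G_1,\dots,G_n\in\mathbb R^{R\times mR}$ such that, for every $m$-subset $F\subseteq[n]$, the square matrix $G_F$ obtained by stacking the $G_i$, $i\in F$, is invertible. Its *conditioning* is
$$\kappa(G):=\max_i\|G_i\|\cdot\max_F\|G_F^{-1}\|.$$
The code is *normalized* if $\max_i\|G_i\|=1$.

The usual condition number of each $G_F$ is at most $\sqrt m\,\kappa(G)$.

**Theorem 2.** *For all $n\ge m\ge1$ and every sufficiently large $R$, there is an $(n,m,R)$ code with $\kappa(G)\le Cm^{19}$.*

The proof is given in Section IV. Together with duality, the theorem determines the optimal conditioning up to a constant whenever either the dimension or the redundancy is fixed.

**Corollary 1.** *Let $n>m\ge1$. For every sufficiently large $R$, the infimum $\kappa^*$ of $\kappa(G)$ over $(n,m,R)$ codes satisfies*
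$$\sqrt m\le\kappa^*\le C\sqrt m\,\min(m,n-m)^{19}.$$
*In particular, $\kappa^*=\Theta(\sqrt n)$ when $n-m$ is fixed.*

The proof is given in Appendix B.

**Remark 1.** The block size must grow with $n$. In a normalized code with $m\ge2$, the first rows of the $G_i$ lie in the unit ball of $\mathbb R^{mR}$. Any two of them are rows of a common $G_F$, so they are at distance at least $1/\kappa(G)$. Comparing volumes gives $n\le(1+2\kappa(G))^{mR}$. Hence scalar real or complex codes, and orthogonal direct sums of them, cannot satisfy Theorem 2.

**Remark 2.** If one gives up a fixed fraction of the rate, the matrices $G_F$ become rectangular, and large Gaussian blocks are well-conditioned by a union bound. The difficulty in Theorem 2 is that every $G_F$ is square, as equality in (1) demands.

## III. Coding scheme

In this section we deduce the upper bounds in Theorem 1 from Theorem 2. Put $R=l/m$. We look for matrices $V_i\in\mathbb R^{R\times dR}$, one for each worker, and a matrix $T\in\mathbb R^{dR\times l}$ with two properties:

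1. For every $j$ there are matrices $A_{ij}$, supported on the holders of subset $j$, with $\sum_iV_i^TA_{ij}=T$.
2. For every $S$ there is a matrix $X\in\mathbb R^{dR\times l}$ with $X^TT=I_l$ and $V_iX=0$ for all $i\in S$.

Then $B_i^S:=(V_iX)^T$ gives a linear scheme, because $\sum_iB_i^SA_{ij}=X^TT=I_l$.

### A. Proof of part 2 of Theorem 1

Let $G$ be a normalized $(n+m,d,R)$ code with $\kappa:=\kappa(G)\le Cd^{19}$. Set $V_i=G_i$ for $i\in[n]$, and let $T^T$ be the stack of $G_{n+1},\dots,G_{n+m}$. Then $\|T\|\le\sqrt m$.

For each $j$, choose a set $F$ of $d$ holders. The blocks of $(G_F^T)^{-1}T$ satisfy property 1, with $\|A_{ij}\|\le\kappa\sqrt m$. For each $S$, the last $l$ columns of the inverse of $G_{S\cup\{n+1,\dots,n+m\}}$ satisfy property 2, with $\|B_i^S\|\le\kappa$. By (2), $K\le d\sqrt m\,\kappa^2\le Cd^{40}$. ∎

### B. Proof of part 1 of Theorem 1

Let $(G_c)_{c\in\mathbb Z_d}$ be a normalized $(d,m,R)$ code with conditioning $\kappa\le Cm^{19}$, and let $(e_c)_{c\in\mathbb Z_d}$ be the standard basis of $\mathbb R^d$. Set
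$$\tau=\frac1{4\sqrt m\,\kappa},\qquad T=\sum_ce_c\otimes G_c,\qquad V_i=v_i^T\otimes I_R,$$
where the vectors $v_i\in\mathbb R^d$ are defined next. Number the workers $0,\dots,n-1$.

**The vectors $v_i$.** If $d\mid n$, take $v_i=e_{i\bmod d}$.

Otherwise $n\ge4d$, and we define $v_i$ for $0\le i<n+d$. Write $i=ud+a$ with $0\le a<d$, and call $u$ the *round* and $a$ the *slot* of $i$. With values reduced to $\{0,\dots,d-1\}$, let
$$\phi_0(a)=a,\quad\phi_1(a)=-a,\quad\phi_2(a)=a-n,\qquad\iota_0(a)=-a,\quad\iota_1(a)=n-a.$$
The maps $\iota_p$ are involutions, and $\phi_{p+1}=\phi_p\circ\iota_p$ for $p=0,1$.

- In round $0$ put $v_i=e_{\phi_0(a)}$. In round $2$ put $v_i=e_{\phi_1(a)}$. In all rounds $u\ge4$ put $v_i=e_{\phi_2(a)}$.
- In round $2p+1$, where $p\in\{0,1\}$, put $v_i=e_{\phi_{p+1}(a)}$ if $a\ge\iota_p(a)$. If $a<\iota_p(a)$, call worker $i$ a *link* between $\phi_p(a)$ and $\phi_{p+1}(a)$.

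The links form two matchings on $\mathbb Z_d$. We can therefore orient them so that every vertex has at most one incoming and one outgoing link. For a link $c\to c'$, put $v_i=e_{c'}-\tau e_c$.

Since $n\ge4d$, we have $v_{n+a}=e_a=v_a$ for $0\le a<d$. Hence every holder set corresponds to a window of $d$ consecutive indices below $n+d$.

**Encoding.** A window contains one index from each slot. If $d\mid n$, or if the window starts in a round $u\ge4$, its vectors are the standard basis in some order. The worker with $v_i=e_c$ then uses $A_{ij}=G_c$.

Now suppose that the window starts in round $2p$ or $2p+1$, where $p\in\{0,1\}$. A slot $a$ fixed by $\iota_p$ carries $e_{\phi_p(a)}$, and its worker uses $G_{\phi_p(a)}$. For a pair of slots $a<a'=\iota_p(a)$, put $b=\phi_p(a)$ and $b'=\phi_p(a')$. The round of slot $a$ equals that of slot $a'$ or exceeds it by one. The two vectors are therefore one of
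$$(e_b,e_{b'}),\qquad(\text{link},e_{b'}),\qquad(\text{link},e_b),\qquad(e_{b'},e_b),$$
where the link joins $b$ and $b'$. If the link is $v=e_{c'}-\tau e_c$, we use one of the identities
$$e_c\otimes G_c+e_{c'}\otimes G_{c'}=v\otimes G_{c'}+e_c\otimes(G_c+\tau G_{c'})=v\otimes(-G_c/\tau)+e_{c'}\otimes(G_{c'}+G_c/\tau).$$
Thus property 1 holds with $\|A_{ij}\|\le2/\tau$.

**Decoding.** Consider the graph on $\mathbb Z_d$ formed by the links in $S$. Its components are directed cycles and directed paths, where an isolated vertex counts as a path. The number of paths is $d$ minus the number of links in $S$. For every other straggler, whose vector is some $e_c$, discard the component of $c$. At least $d-s=m$ paths remain. Choose $m$ of them.

To a chosen path $c_0\to c_1\to\cdots$ associate the vector $\sum_h\tau^he_{c_h}$. The resulting vectors $x_1,\dots,x_m$ are orthogonal to every $v_i$ with $i\in S$, and $\|x_u\|_1\le2$ for each $u$. Let
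$$\widehat G=([x_1\ \cdots\ x_m]^T\otimes I_R)\,T.$$
Each block row of $\widehat G$ is within $\tau/(1-\tau)\le2\tau$ of the block $G_{c_0}$ at the start of its path. Up to the order of its rows, $\widehat G$ is therefore within $2\tau\sqrt m=1/(2\kappa)$ of some $G_F$. Hence $\|\widehat G^{-1}\|\le2\kappa$, and
$$X=([x_1\ \cdots\ x_m]\otimes I_R)(\widehat G^{-1})^T$$
satisfies property 2.

Within a window, each coordinate occurs in at most two of the $v_i$, with coefficients of modulus at most one. Summing over the window,
$$\sum_i\|B_i^S\|\le2\kappa\sum_i\sum_{u=1}^m|\langle x_u,v_i\rangle|\le8m\kappa.$$
By (2), $K\le8m\kappa\cdot2/\tau=64m^{3/2}\kappa^2\le Cm^{40}$. ∎

## IV. Proof of Theorem 2

For $m=1$ use repetition, so assume $m\ge2$. Throughout this section, $F$ ranges over the $m$-subsets of $[n]$.

### A. A code with few small singular values

**Lemma 1.** *Let $0<\varepsilon<1$. For every sufficiently large $N$ there are $Z_1,\dots,Z_n\in\mathbb R^{N\times mN}$ with $\|Z_i\|\le1$ such that every $Z_F$ has at most $3m^5\varepsilon^4\cdot mN$ singular values below $\varepsilon$.*

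*Proof.* Identify the quaternions $\mathbb H$ with $\mathbb R^4$. Let $z_1,\dots,z_n$ be independent uniform unit vectors in $\mathbb H^m$, and define $\psi_i(x)=\sum_{h=1}^mz_{i,h}x_h$. The map $\psi_i:\mathbb H^m\to\mathbb H$ has norm one and commutes with right multiplication.

Fix $F$. For $i\in F$, choose a unit vector $w_i$ annihilated by the other $m-1$ maps in $F$, depending only on those maps. Put $a_i=\psi_i(w_i)$. The real-linear map $z\mapsto\sum_hz_hw_{i,h}$ has four orthonormal rows. Hence $|a_i|^2$ has the $\mathrm{Beta}(2,2m-2)$ distribution, whose density at $x$ is at most $4m^2x$. It follows that
$$\Pr\big(|a_i|^2\le m\varepsilon^2\text{ for some }i\in F\big)\le m\cdot2m^2(m\varepsilon^2)^2=2m^5\varepsilon^4.$$
Outside this event, the map $(y_i)_{i\in F}\mapsto\sum_iw_ia_i^{-1}y_i$ inverts $(\psi_i)_{i\in F}$, and its norm is at most $(\sum_i|a_i|^{-2})^{1/2}\le1/\varepsilon$.

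Take the direct sum of $\lfloor N/4\rfloor$ independent copies, and pad with zeros to size $N\times mN$. By the law of large numbers, for large $N$ there is an outcome in which, for every $F$, the bad event occurs in at most a fraction $2.5m^5\varepsilon^4$ of the copies. The padding adds at most $3m$ zero singular values, which is negligible for large $N$. ∎

We use quaternions because the proof below needs an exponent of $\varepsilon$ larger than two.

### B. Realizing an arbitrary function of $F$

**Lemma 2.** *Let $\rho\ge1$ and $\eta>0$. There are two consecutive positive integers $\zeta$ for which there exist $\Gamma_1,\dots,\Gamma_\zeta\in SO(\rho)$ with the following property. For every $M\in SO(\rho)$ there is a permutation $\pi$ of $[\zeta]$ such that $\|\Gamma_{\pi(a)}-\Gamma_aM\|\le3\eta$ for all $a$.*

*Proof.* Let $\mathcal T=\{\Gamma_1,\dots,\Gamma_\zeta\}$ be a subset of $SO(\rho)$ of maximum size with pairwise distances at least $\eta$. Join a point of $\mathcal TM$ to a point of $\mathcal T$ if their distance is less than $\eta$. If $Y\subseteq\mathcal TM$ has neighborhood $Y'$, then $Y\cup(\mathcal T\setminus Y')$ is again $\eta$-separated, so $|Y|\le|Y'|$. Hall's theorem gives a permutation $\pi$ with error less than $\eta$.

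To obtain a list of size $\zeta+1$, append $\Gamma_{\zeta+1}=\Gamma_1$. The open $\eta$-balls around $\mathcal T$ cover the connected group $SO(\rho)$. Hence there are distinct indices $\pi(1)=a_0,a_1,\dots,a_h=1$ with consecutive points at distance less than $2\eta$. Modify $\pi$ by replacing each value $a_j$ with $a_{j+1}$, where $a_{h+1}:=\zeta+1$, and send $\zeta+1$ to $a_0$. The result is a permutation of $[\zeta+1]$ with error at most $3\eta$. ∎

**Lemma 3.** *Let a matrix $M_F\in SO(\rho)$ be given for every $F$. There are two coprime integers $q$ for which the following holds. On $\mathcal S=\mathbb R^\rho\otimes\mathbb R^q$ there exist commuting orthogonal projections $H_1,\dots,H_n$ and orthogonal matrices $O_1,\dots,O_4$ such that, with $\Phi_F=\prod_{i\in F}(I-2H_i)$,*
$$\|\Phi_FO_4\Phi_FO_3\Phi_FO_2\Phi_FO_1-M_F\otimes I_q\|\le0.01\quad\text{for every }F.$$

*Proof.* Take either list from Lemma 2, with $\eta=1/300$. For $E\subseteq[n]$, let $\pi_E$ be the permutation associated with $M_E$ if $|E|=m$, and the identity otherwise.

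Index the basis of $\mathbb R^q$ by all tables $x:2^{[n]}\to[\zeta]$. Then $q=\zeta^{2^n}$, so the two lists give coprime values of $q$. Define orthogonal matrices by
$$\begin{aligned}
\Phi_i(v\otimes e_x)&=v\otimes e_{x^i},&&\text{where }x^i(E)=x(E\,\triangle\,\{i\}),\\
\Psi(v\otimes e_x)&=v\otimes e_{x'},&&\text{where }x'(E)=\pi_E(x(E)),\\
\Theta(v\otimes e_x)&=\Gamma_{x(\emptyset)}v\otimes e_x.
\end{aligned}$$
The $\Phi_i$ are commuting orthogonal involutions, so $H_i=(I-\Phi_i)/2$ are commuting orthogonal projections.

The matrix $\Phi_F\Theta\Phi_F$ is block diagonal, with block $\Gamma_{x(F)}$ at $x$. Therefore
$$(\Phi_F\Theta^T\Phi_F)\,\Psi^T(\Phi_F\Theta\Phi_F)\Psi$$
is block diagonal, with block $\Gamma_{x(F)}^T\Gamma_{\pi_F(x(F))}$ at $x$. Each such block is within $3\eta$ of $M_F$. Take $(O_1,O_2,O_3,O_4)=(\Psi,\Theta,\Psi^T,\Theta^T)$. ∎

Next we turn this product into the inverse of a sum. Put $t=4m+6$. A vector $y\in\mathcal S^t$ has components $y_{\rm in}$, $y_{\rm out}$, and $y_{a,b}$ for $1\le a\le4$ and $0\le b\le m$.

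**Lemma 4.** *In the setting of Lemma 3, let $\alpha\ge1$. There are matrices $L_1,\dots,L_n$ on $\mathcal S^t$ with $\|L_i\|\le103$ and the following property. If $L_F=\sum_{i\in F}L_i$ and $L_Fy=z$, then*

$$\|y\|\le C(\alpha\|z_{\rm in}\|+\|z\|), \tag{3}$$

$$\|y_{\rm out}-\alpha(M_F\otimes I_q)z_{\rm in}\|\le0.1\,\alpha\|z_{\rm in}\|+C\|z\|. \tag{4}$$

*Proof.* Write $x_0=y_{\rm in}$ and $x_a=\sum_b(-1)^by_{a,b}$. For a matrix $H$ on $\mathcal S$, define $z=L(H)y$ by
$$z_{\rm in}=\alpha^{-1}y_{\rm in},\qquad z_{a,b}=\big(I+100(H-bI)\big)y_{a,b}-O_ax_{a-1},\qquad z_{\rm out}=y_{\rm out}-x_4.$$
Set $L_i=L(mH_i)/m$. The block diagonal part of $L(mH_i)$ has norm at most $1+100m$, and the remaining part has norm at most $m+1$. Hence $\|L_i\|\le103$. Since $L$ is affine and $|F|=m$, we have $L_F=L(H_F)$, where $H_F=\sum_{i\in F}H_i$.

The symmetric matrix $H_F$ has its eigenvalues in $\{0,\dots,m\}$. Let $Q_b=(I+100(H_F-bI))^{-1}$ and $\widetilde\Phi=\sum_b(-1)^bQ_b$. On the eigenspace with eigenvalue $c$, we have $\Phi_F=(-1)^c$ and $Q_b=1/(1+100(c-b))$. Consequently,
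$$\|Q_b\|\le1,\qquad\Big\|\sum_bQ_b^2\Big\|\le2,\qquad\|\widetilde\Phi-\Phi_F\|\le\frac1{101}+\frac1{99}<0.021.$$
For the last bound, note that the terms with $b<c$ and the terms with $b>c$ form two alternating sums whose terms decrease in modulus as $|b-c|$ grows.

Solving the equations in order gives $x_0=\alpha z_{\rm in}$ and
$$y_{a,b}=Q_b(O_ax_{a-1}+z_{a,b}),\qquad x_a=\widetilde\Phi O_ax_{a-1}+\sum_b(-1)^bQ_bz_{a,b}.$$
The last sum has norm at most $\sqrt2\|z\|$. The vector $(y_{a,b})_b$ has norm at most $\sqrt2\|x_{a-1}\|+\|z\|$. There are only four stages, so (3) follows.

The same recursion shows that $y_{\rm out}$ is within $C\|z\|$ of $\alpha\widetilde\Phi O_4\widetilde\Phi O_3\widetilde\Phi O_2\widetilde\Phi O_1z_{\rm in}$. Since $1.021^4-1+0.01<0.1$, Lemma 3 gives (4). ∎

### C. Choice of the random subspace

**Lemma 5.** *Let $X$ be a $\nu\times p$ matrix with independent $\mathcal N(0,1/\nu)$ entries, where $p\le\nu$.*

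1. *For a fixed $\nu\times\nu$ matrix $B$, with probability at least $1-2e^{-p}$,*
$$\Big\|X^TBX-\frac{\operatorname{tr}B}{\nu}I\Big\|\le C\|B\|\sqrt{p/\nu}.$$
2. *Let $V$ be a fixed $\nu\times r$ matrix with orthonormal columns, where $r\le p$. With probability at least $1-2e^{-r/2}$, all $r$ singular values of $X^TV$ are within $2\sqrt{r/\nu}$ of $\sqrt{p/\nu}$.*

*Proof.* Part 2 is the standard bound on the extreme singular values of a Gaussian matrix [16, Theorem II.13].

For part 1, fix unit vectors $x,x'$. Then $\langle Xx',BXx\rangle$ is a quadratic form in standard Gaussians with mean $\langle x,x'\rangle\operatorname{tr}B/\nu$. Its matrix has spectral norm $\|B\|/\nu$ and Frobenius norm at most $\|B\|/\sqrt\nu$. By the Hanson–Wright inequality [17], it deviates from its mean by more than $u\|B\|$ with probability at most $2\exp(-c\nu\min(u^2,u))$, where $c>0$ is absolute. Take $u=C\sqrt{p/\nu}$ and a union bound over all pairs from a $1/4$-net of the sphere of size at most $9^p$. ∎

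We now fix the parameters. Let $\lambda$ be a large absolute constant, to be chosen last. Until the end of the proof, the constants $C$ do not depend on $\lambda$. Set
$$\varepsilon=\lambda^{-3}m^{-6},\qquad\alpha=\lambda m^{1/2},\qquad\beta=\lambda m^{5/2}.$$
For large $N$, take the $Z_i$ of Lemma 1 and put
$$\nu=mN,\qquad r=\lceil3m^5\varepsilon^4\nu\rceil,\qquad\rho=1600r,\qquad\sigma=\sqrt{\rho/\nu},\qquad\theta=\sigma\sqrt m/\varepsilon.$$
For large $N$ we have $m^5\varepsilon^4\le\sigma^2\le Cm^5\varepsilon^4$. Hence $(t+1)\rho\le\nu$ once $\lambda$ is large, and $\theta\le Cm^3\varepsilon$. In particular,

$$\alpha\beta\theta\le C/\lambda. \tag{5}$$

Fix $F$. Let $U,V\in\mathbb R^{\nu\times r}$ contain left and right singular vectors of $Z_F$ for its $r$ smallest singular values, and let $\Delta\succeq0$ be the diagonal matrix of those values. Let $Z^+$ invert $Z_F$ on the remaining singular directions. Then

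$$U^TZ_F=\Delta V^T,\qquad Z^+Z_F=I-VV^T,\qquad Z_FZ^+=I-UU^T,\qquad\|Z^+\|\le1/\varepsilon. \tag{6}$$

For $i\in F$, let $E_i$ be the $\nu\times\nu$ coordinate projection onto the rows of $Z_F$ that come from $Z_i$. Put $\Pi_i=Z^+E_iZ_F$. Then $\|\Pi_i\|\le1/\varepsilon$, and
$$\operatorname{tr}\Pi_i=\operatorname{tr}\big(E_i(I-UU^T)\big)\in[N-r,N].$$
Thus $\operatorname{tr}\Pi_i/\nu$ is within $r/\nu\le\theta$ of $1/m$.

Draw $P\in\mathbb R^{\nu\times t\rho}$ and $J_1,\dots,J_n\in\mathbb R^{N\times\rho}$ with independent $\mathcal N(0,1/\nu)$ entries. Index the $t$ groups of $\rho$ columns of $P$ like the components of $\mathcal S^t$, and let $P_{\rm in}$ be the group with index "in". Let $J_F$ be the stack of the $J_i$, $i\in F$.

For large $N$, there is an outcome in which the following hold for all $F$ and all $i\in F$:

$$\|P\|,\ \|J_F\|\le C,\qquad\|P^T\Pi_iP-I/m\|\le C\theta,\qquad\|P^TZ^+J_F\|\le C\theta, \tag{7}$$

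$$\|P^TV\|\le C\sigma\sqrt m,\qquad\|U^TE_iZ_FP\|\le C\sigma\sqrt m, \tag{8}$$

$$\text{all singular values of }P_{\rm in}^TV\text{ and }J_F^TU\text{ lie in }[0.95\sigma,\,1.05\sigma]. \tag{9}$$

Indeed, (7) is part 1 of Lemma 5 for $X=[P\ \ J_F]$ and $B=I,\Pi_i,Z^+$. The bounds (8) and (9) follow from part 2; for the second bound in (8), note that $U^TE_iZ_F$ has rank at most $r$ and norm at most one. The number of events does not depend on $N$, and each failure probability tends to zero as $N\to\infty$. Fix such an outcome.

By (9), the $\rho\times r$ matrices $\sigma^{-1}P_{\rm in}^TV$ and $\sigma^{-1}J_F^TU$ are within $0.05$ of matrices $\widehat V$ and $\widehat U$ with orthonormal columns. Since $r<\rho$, we can choose $M_F\in SO(\rho)$ with $M_F\widehat V=\widehat U$. Then

$$\|U^TJ_FM_FP_{\rm in}^TV-\sigma^2I\|\le(1.05^2-1)\sigma^2<0.11\sigma^2. \tag{10}$$

### D. The code and its conditioning

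Apply Lemmas 3 and 4 to the family $(M_F)$ to obtain $q$ and $L_1,\dots,L_n$. From now on, every matrix of Section IV-C stands for its tensor product with $I_q$. This preserves (6)–(10), so the size of $q$ has no effect on the estimates.

For $u\in\mathbb R^{\nu q}$, put $y=P^Tu\in\mathcal S^t$ and define

$$G_iu:=Z_iu+Z_iP(mL_i-I)y+\beta J_iy_{\rm out}. \tag{11}$$

The matrix $G_i$ has size $Nq\times mNq$ and does not depend on $F$. By (7), $\|G_i\|\le C\beta$.

Fix $F$ and $u$, and write $f=G_Fu$ and $b=V^Tu$. We bound $\|u\|$ in terms of $\|f\|$. Stacking (11) gives

$$f=Z_Fu+h,\qquad h=\sum_{i\in F}E_iZ_FP(mL_i-I)y+\beta J_Fy_{\rm out}. \tag{12}$$

Since $m^2\le\beta$, we have $\|h\|\le C\beta\|y\|$. Applying $Z^+$ to (12) gives

$$u=Vb+Z^+f-Z^+h. \tag{13}$$

**Step 1: the equation for $y$.** Multiply (13) by $P^T$. By (7), the vector $P^TZ^+h$ is within $C\beta\theta\|y\|$ of
$$\sum_{i\in F}\frac1m(mL_i-I)y=(L_F-I)y.$$
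Therefore
$$L_Fy=P^TVb+\xi,\qquad\|\xi\|\le C\|f\|/\varepsilon+C\beta\theta\|y\|.$$
From (3), (8), (9) and $\sqrt m\le\alpha$, we get $\|y\|\le C\alpha(\sigma\|b\|+\|\xi\|)$. Substitute this into the bound on $\xi$ and use (5). For large $\lambda$ we obtain

$$\|\xi\|\le\frac C\lambda\sigma\|b\|+\frac C\varepsilon\|f\|,\qquad\|y\|\le C\alpha\Big(\sigma\|b\|+\frac{\|f\|}\varepsilon\Big). \tag{14}$$

Now (4), together with (8), (9), (14) and $\sqrt m=\alpha/\lambda$, gives

$$\|y_{\rm out}-\alpha M_FP_{\rm in}^TVb\|\le\alpha\Big(\big(0.105+C/\lambda\big)\sigma\|b\|+\frac C\varepsilon\|f\|\Big). \tag{15}$$

**Step 2: the small singular directions.** Multiplying (12) by $U^T$ gives
$$U^Tf=\Delta b+\sum_{i\in F}U^TE_iZ_FP(mL_i-I)y+\beta U^TJ_Fy_{\rm out}.$$
Put $\gamma=\alpha\beta\sigma^2$, and note that $\alpha\beta\sigma/\varepsilon\le C$ by (5).

By (8) and (14), the sum over $i$ has norm at most
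$$Cm^{5/2}\sigma\|y\|\le(C/\lambda)\gamma\|b\|+C\|f\|.$$
By (9), (10) and (15), the last term differs from $\gamma b$ by at most
$$(0.11+1.05\cdot0.105+C/\lambda)\,\gamma\|b\|+C\|f\|.$$
Hence, for large $\lambda$,
$$\|(\Delta+\gamma I)b\|\le\frac\gamma2\|b\|+C\|f\|.$$
Since $\Delta\succeq0$, the left-hand side is at least $\gamma\|b\|$. Thus $\|b\|\le C\|f\|/\gamma$.

**Step 3: the whole vector.** By (13) and (14),
$$\|u\|\le\|b\|+\frac{\|f\|}\varepsilon+\frac{C\alpha\beta}\varepsilon\Big(\sigma\|b\|+\frac{\|f\|}\varepsilon\Big)\le C\Big(\frac1\gamma+\frac{\alpha\beta}{\varepsilon^2}\Big)\|f\|.$$
Here $1/\gamma\le\lambda^{10}m^{16}$ and $\alpha\beta/\varepsilon^2=\lambda^8m^{15}$. So the square matrix $G_F$ is invertible, and
$$\kappa(G)\le C\beta\lambda^{10}m^{16}\le C\lambda^{11}m^{19}.$$
Every requirement on $\lambda$ was an absolute lower bound, so we can now fix $\lambda$.

It remains to obtain every large block size. A direct sum of normalized codes has conditioning equal to the largest conditioning of its summands. The set of block sizes for which the above bound is attained is therefore closed under addition. For every large $N$, this set contains $Nq$ for two coprime values of $q$. Its greatest common divisor thus divides every large $N$, and so equals one. Hence it contains all sufficiently large integers. This proves Theorem 2. ∎

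## Appendix A: Converse proof of Theorem 1

By counting, some subset $j$ has at most $s+m$ holders. It cannot have fewer: the stragglers could then leave fewer than $m$ of them, and $\sum_iB_i^SA_{ij}$ would have rank below $l$.

Declare $s-1$ of these holders to be stragglers. Label the others $0,1,\dots,m$, and write $A_i=A_{ij}$. For any $o\in\{0,\dots,m\}$, let $o$ be the last straggler. The matrices $A_i$ with $i\ne o$ then stack to a square matrix, whose inverse is formed by the corresponding $B_i^S$. In Definition 1, take $g_j=g$, all other gradients zero, $\xi_i=A_ig'$ for these $m$ workers, and all other $\xi_i$ zero. This shows that

$$\|A_ig'\|\le\|A_ig\|\text{ for all }i\in\{0,\dots,m\}\setminus\{o\}\quad\Longrightarrow\quad\|g'\|\le K\|g\|. \tag{16}$$

Fix a nonzero $y\in\mathbb R^{l/m}$. For $i\in[m]$, let $h_i$ be the unique vector with $A_0h_i=y$ and $A_{i'}h_i=0$ for all $i'\in[m]\setminus\{i\}$. Relabel so that $h_1$ has the largest norm. By averaging over signs, some signed sum $g=\sum_i\pm h_i$ satisfies $\|g\|\le\sqrt m\,\|h_1\|$.

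Let $h=\sum_ih_i$. For $i\in[m]$ we have $A_ih=\pm A_ig$, so (16) with $o=0$ gives $\|h\|\le K\|g\|$. Also $A_0(mh_1)=A_0h$, and $A_i(mh_1)=0$ for $i\ge2$. So (16) with $o=1$ gives $m\|h_1\|\le K\|h\|$. Combining these inequalities yields $m\le K^2\sqrt m$, that is, $K\ge m^{1/4}$. ∎

## Appendix B: Proof of Corollary 1

For the lower bound, choose $F$ to minimize $|\det G_F|$, and take $i\notin F$. Split $G_iG_F^{-1}$ into $R\times R$ blocks $X_j$, $j\in F$. Then
$$|\det X_j|=\frac{|\det G_{(F\setminus\{j\})\cup\{i\}}|}{|\det G_F|}\ge1.$$
By the inequality of arithmetic and geometric means, each $X_j$ has squared Frobenius norm at least $R$. The matrix $G_iG_F^{-1}$ has $R$ rows, so $\kappa(G)^2\ge\|G_iG_F^{-1}\|^2\ge m$.

For the upper bound, Theorem 2 covers the case $m\le n-m$. Otherwise put $s=n-m$, and take a normalized $(n,s,R)$ code $G'$ with $\kappa(G')\le Cs^{19}$. The space
$$\Big\{(c_1,\dots,c_n)\in(\mathbb R^R)^n:\ \sum_i(G_i')^Tc_i=0\Big\}$$
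has dimension $mR$. Let $G_1,\dots,G_n$ be the blocks of an isometry from $\mathbb R^{mR}$ onto this space, so that $\|G_i\|\le1$. For $|F|=m$ and $S=[n]\setminus F$, the parity equation gives $\|c_S\|\le\kappa(G')\sqrt m\,\|c_F\|$. Hence
$$\|G_F^{-1}\|\le1+\kappa(G')\sqrt m\le C\sqrt m\,s^{19}.\qquad∎$$

## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[2] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018; arXiv:1802.03475.

[3] S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, "Communication-efficient gradient coding for straggler mitigation in distributed learning," *ISIT*, 2020.

[4] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589.

[5] N. Charalambides, H. Mahdavifar, and A. O. Hero, "Numerically stable binary gradient coding," *ISIT*, 2020.

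[6] H. Ou-azzou, I. Kissami, and E. H. Bergou, "Binary cyclic gradient coding: Exact recovery and robustness to compression," arXiv:2610.20087.

[7] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514.

[8] M. Fahim and V. R. Cadambe, "Numerically stable polynomially coded computing," arXiv:1903.08326.

[9] A. Ramamoorthy and L. Tang, "Numerically stable coded matrix computations via circulant and rotation matrix embeddings," arXiv:1910.06515.

[10] A. B. Das, A. Ramamoorthy, and N. Vaswani, "Efficient and robust distributed matrix computations via convolutional coding," arXiv:1907.08064.

[11] Y. Shmalo, "Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem," arXiv:2607.06249.

[12] P. W. H. Lemmens and J. J. Seidel, "Equi-isoclinic subspaces of Euclidean spaces," *Indagationes Mathematicae*, 1973.

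[13] K. V. Rashmi, N. B. Shah, and K. Ramchandran, "A piggybacking design framework for read- and download-efficient distributed storage codes," *IEEE Trans. Inform. Theory*, 2017.

[14] A. Potechin, "A note on amortized branching program complexity," *CCC*, 2017.

[15] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: Catalytic space," *STOC*, 2014.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 2013.
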